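# Distributionally Robust Constrained Reinforcement Learning with General Uncertainty Sets and the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributionally robust constrained RL (DRC-RL), in which a policy maximizes a worst-case reward subject to $m$ worst-case constraints. Zhang et al. (2024) solve this problem for R-contamination sets with a fail state. For other sets, their guarantee assumes a policy-improvement oracle. We remove both assumptions. For every $(s,a)$-rectangular uncertainty set, we compute a finite-memory policy that is $\varepsilon$-feasible and $\varepsilon$-optimal among all history-dependent randomized policies. The algorithm accesses the uncertainty set only through the minimization used in robust value iteration. It is fully polynomial for fixed $m$, and its dependence on accuracy is $\varepsilon^{-m/2-O(1)}$. Under the Strong Exponential Time Hypothesis, the coefficient $1/2$ cannot be improved, even for R-contamination sets. Memory is also necessary for efficiency: over stationary policies and their mixtures, the problem is NP-hard with one constraint and constant accuracy.

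## 1 Introduction

A policy trained in a simulator is usually deployed under different dynamics, where it must still respect safety or budget limits. DRC-RL models this by evaluating the reward and each constraint under its own worst-case dynamics (Russel et al., 2020; Wang et al., 2022). These worst cases differ, so the Lagrangian is generally not the robust value of the combined reward, and ordinary dynamic programming does not apply.

Zhang et al. (2024) reduce DRC-RL to repeated maximization of the Lagrangian, a step they call Best-response. Their convergence theorem for this step (Theorem 3.5) assumes an oracle for policy improvement. They dispense with the oracle for R-contamination sets with a fail state, and they show that greedy operators on functions of the state fail in general (Theorem 5.4 and Corollary 5.5). Later work found further obstacles. Kitamura et al. (2026) prove NP-hardness over stationary policies. Ganguly and Ghosh (2025) allow memory, but compete only with policies that satisfy the constraint on every trajectory. Can DRC-RL be solved for general uncertainty sets against its true optimum, and at what cost?

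We answer this by letting the Lagrange multiplier change along the trajectory. Greedy action selection is valid on pairs consisting of a state and a multiplier. The main technical task is to represent the resulting value function by a small table that can be read and updated without scanning it.

Our contributions are as follows.

- In Section 3 we solve DRC-RL for all $(s,a)$-rectangular sets, with no fail state, policy oracle or Slater condition. With $S$ states, $A$ actions and effective horizon $H$, the cost is $\mathrm{poly}(S,A,m,H,1/\varepsilon)\cdot(192(m+1)H/\varepsilon)^{m/2}$.
- In Section 4 we show that the exponent $m/2$ has the optimal leading coefficient under the Strong Exponential Time Hypothesis (SETH). This holds for R-contamination and total variation sets, at every fixed discount factor and robustness level.
- In Section 5 we show that Best-response over the policy class of Zhang et al. is NP-hard to approximate with a single constraint. Unless P = NP, this extends their obstruction from greedy operators to all polynomial-time algorithms.

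**Notation.** The probability simplex over a finite set $X$ is $\Delta(X)$. Vector inequalities are coordinatewise, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $x_\pm=\max(\pm x,0)$. Every $\mathrm{poly}(\cdot)$ has absolute degree and coefficients.

## 2 Preliminaries and Problem Formulation

**Robust Markov decision process.** Let $\mathcal S$ and $\mathcal A$ be finite sets of sizes $S$ and $A$. Let $\mu\in\Delta(\mathcal S)$ be the initial distribution, $\gamma\in(0,1)$ the discount factor, and $H=1/(1-\gamma)$. Each pair $(s,a)$ has a nonempty compact uncertainty set $\mathcal P_{s,a}\subseteq\Delta(\mathcal S)$. Define
$$\sigma_{s,a}(v)=\min_{p\in\mathcal P_{s,a}}\langle p,v\rangle .$$
An *oracle call* returns a minimizer for a given $v\in\mathbb R^{\mathcal S}$. For a nominal kernel $P^o$, two standard examples are

- the R-contamination set $\{(1-\beta)P^o_{s,a}+\beta q: q\in\Delta(\mathcal S)\}$;
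- the total variation (TV) set $\{p\in\Delta(\mathcal S):\frac12\|p-P^o_{s,a}\|_1\le\beta\}$.

A policy $\pi$ maps each history $h=(s_0,a_0,\dots,s_t)$ to a distribution over actions. Nature sees $h$ and $a_t$, then chooses the law of $s_{t+1}$ from $\mathcal P_{s_t,a_t}$. There are $d=m+1\ge2$ reward functions $g_0,\dots,g_m:\mathcal S\times\mathcal A\to[0,1]$. The normalized robust value from $h$, with time counted from its last state, is
$$V_i^\pi(h)=\inf_{\text{nature}}\mathbb E\Big[(1-\gamma)\sum_{t\ge0}\gamma^t g_i(s_t,a_t)\Big]\in[0,1].$$
Nature's choices after different histories are unrelated. Hence, if $h$ ends in $s$,
$$V_i^\pi(h)=\sum_a\pi(a|h)\Big[(1-\gamma)g_i(s,a)+\gamma\,\sigma_{s,a}\big(V_i^\pi(h,a,\cdot)\big)\Big].\tag{1}$$
We write $V^\pi=(V_0^\pi,\dots,V_m^\pi)$ and $V^\pi(\mu)=\sum_s\mu(s)V^\pi(s)$.

**Distributionally robust constrained RL.** Given thresholds $\tau\in[0,1]^m$, the problem is
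$$\mathrm{OPT}=\sup_\pi\{V_0^\pi(\mu): V_i^\pi(\mu)\ge\tau_i\text{ for }1\le i\le m\},\tag{2}$$
with $\mathrm{OPT}=-\infty$ if no policy is feasible.

A controller with private random memory defines a policy through its conditional action probabilities. In particular, so does a lottery that selects $\pi_j$ with probability $\alpha_j$. An infimum of averages is at least the average of the infima, so
$$V^{\text{lottery}}(\mu)\ge\sum_j\alpha_jV^{\pi_j}(\mu).\tag{3}$$

Zhang et al. optimize over lotteries of deterministic stationary policies, and define their value as the right side of (3). Their nature chooses a sequence of kernels in advance. That nature is weaker than ours, and the two give the same values to stationary policies (Iyengar, 2005). Thus, after normalization, OPT is at least their optimum, and our policy guarantees also hold against their nature.

## 3 Solving DRC-RL for General Uncertainty Sets

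Section 3.1 reduces (2) to Best-response, Section 3.2 implements Best-response, and Section 3.3 combines the two. All proofs are in Appendix A.

### 3.1 A Meta Algorithm

Let $\Lambda=\Delta(\{0,\dots,m\})$ be the set of normalized multipliers. A *Best-response procedure with error $E$* takes $\lambda\in\Lambda$ and returns a policy $\pi$ and a vector $x\in[-1,1]^d$ such that
$$x\le V^\pi(\mu),\qquad \langle\lambda,x\rangle\ge\sup_{\pi'}\langle\lambda,V^{\pi'}(\mu)\rangle-E.\tag{4}$$

We use two known tools. The first is the conditional gradient method (Frank and Wolfe, 1956; Gilbert, 1966). The second is online gradient descent with approximate projections (Zinkevich, 2003; Garber and Kretzu, 2022).

**Lemma 3.1 (Projection).** *Let $Q\subseteq\mathbb R^n$ be convex with squared diameter at most $D$. Let $C\subseteq\mathbb R^n$ and $0<\eta\le D$. Suppose a routine returns, for every $u\in\mathbb R^n$, a point $q(u)\in Q$ with $\langle u,q(u)\rangle\ge\sup_{c\in C}\langle u,c\rangle$. Given $y\in\mathbb R^n$ and $x^0\in Q$, at most $1+D\|y-x^0\|^2/\eta^2$ calls produce an explicit convex combination $x$ of $x^0$ and the returned points such that*
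$$\langle y-x,c-x\rangle\le\eta\qquad\text{for all }c\in C.\tag{5}$$

**Lemma 3.2 (Online learning).** *Let $Q\subseteq\Delta(\{1,\dots,n\})$ be compact and convex, and let $\eta\in(0,1]$. There is a deterministic learner $\mathrm{Online}(Q,\eta)$ that plays $p^1,\dots,p^K\in Q$, where $K=\lceil18n/\eta^2\rceil$, using $O(n^2/\eta^4)$ linear minimizations over $Q$. For any losses $\ell^k\in[-2,2]^n$, each possibly chosen after seeing $p^k$,*
$$\frac1K\sum_k\langle p^k,\ell^k\rangle\le\min_{p\in Q}\Big\langle p,\frac1K\sum_k\ell^k\Big\rangle+\eta.$$

The outer loop is the familiar game between a learner and a best responder (Freund and Schapire, 1999; Miryoosefi et al., 2019; Zhang et al., 2024). We add a search over the objective value, which avoids Slater's condition.

> **Algorithm 1 (Meta algorithm).** For each multiple $v$ of $\varepsilon/4$ in $[0,1]$, in decreasing order:
>
> 1. Set $b=(v,\tau)$ and start $\mathrm{Online}(\Lambda,\varepsilon/4)$.
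> 2. In round $k$, receive $\lambda^k$, compute $(\pi^k,x^k)=\text{Best-response}(\lambda^k)$, and report the loss $x^k-b$.
> 3. If the average of the $x^k$ is at least $b-\frac{3\varepsilon}4\mathbf 1$, return the uniform lottery $\hat\pi$ over the $\pi^k$ and the number $\hat v=v-\frac{3\varepsilon}4$.
>
> If no $v$ is accepted, report "infeasible".

**Proposition 3.3.** *Let $\varepsilon\in(0,1]$, and suppose Best-response has error at most $\varepsilon/2$. Then Algorithm 1 either correctly reports infeasibility or returns $(\hat\pi,\hat v)$ with*
$$V_0^{\hat\pi}(\mu)\ge\hat v\ge\mathrm{OPT}-\varepsilon,\qquad V_i^{\hat\pi}(\mu)\ge\tau_i-\varepsilon\quad(1\le i\le m).\tag{6}$$

### 3.2 The Best-response Subroutine

We approximate the function
$$W(s,\lambda)=\sup_\pi\langle\lambda,V^\pi(s)\rangle.$$
One can read $\lambda$ as a belief about which reward nature is attacking. If the attacker of reward $i$ uses the transition law $p_i$, the belief after reaching $s'$ is proportional to $(\lambda_ip_i(s'))_i$. This is the posterior update from games with incomplete information (Aumann and Maschler, 1995).

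A uniform grid of multipliers has error proportional to its mesh, which leads to about $\varepsilon^{-m}$ grid points. We instead store approximate projections of grid points onto the set of achievable values. As in the approximation of convex bodies (Dudley, 1974; Bronshtein and Ivanov, 1975), the error is then quadratic in the mesh.

Fix $0<\eta\le(1-\gamma)/3$ and set
$$\delta=1/\big\lceil\sqrt{d/\eta}\,\big\rceil,\qquad G=\delta\mathbb Z^d\cap[-1,2]^d.$$
We build tables $x_t:\mathcal S\times G\to[-1,1]^d$, starting from $x_0\equiv0$.

A *plan* at $s$ over table $x_t$ consists of an action $a$ and, for each successor $s'$, a distribution $\nu_{s'}\in\Delta(G)$. Its *value* is the vector $q\in[-1,1]^d$ given by
$$q_i=(1-\gamma)g_i(s,a)+\gamma\,\sigma_{s,a}(\bar x_i),\qquad\text{where }\ \bar x(s')=\sum_y\nu_{s'}(y)\,x_t(s',y).\tag{7}$$

> **Algorithm 2 (Subroutines of Best-response).**
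>
> **$\mathrm{Lookup}_t(s,\lambda)$.** Set $z=\lambda$ and repeat $\lceil d/\eta\rceil$ times:
> $$y\leftarrow\delta\lfloor z/\delta\rfloor,\qquad z\leftarrow z+\lambda-y+x_t(s,y).$$
> Return the visited $y$ that maximizes $\langle\lambda,x_t(s,y)\rangle$.
>
> **$\mathrm{Backup}_t(s,\lambda)$.** For each action $a$, run $d$ copies of $\mathrm{Online}(\operatorname{conv}\mathcal P_{s,a},\eta)$. In round $k$:
>
> 1. Copy $i$ plays $p_i^k$.
> 2. For each $s'$, set $w^k(s')=(\lambda_ip_i^k(s'))_i$ and $y^k(s')=\mathrm{Lookup}_t\big(s',w^k(s')/\|w^k(s')\|_1\big)$. If $w^k(s')=0$, take any grid point.
> 3. Copy $i$ receives the loss $\big(x_t(s',y^k(s'))_i\big)_{s'\in\mathcal S}$.
>
> The plan for $a$ takes $\nu_{s'}$ to be the empirical distribution of the points $y^k(s')$. Among the $A$ plans, return one whose value $q$ maximizes $\langle\lambda,q\rangle$.
>
> **Table update.** For $u\in\mathbb R^d$, call $\mathrm{Backup}_t(s,u_+/\|u_+\|_1)$, using any multiplier if $u_+=0$. Define $q(u)$ as the value of the returned plan, with coordinate $i$ replaced by $-1$ whenever $u_i\le0$.
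>
> For each $s$ and each $y\in G$, apply Lemma 3.1 with this routine, $Q=[-1,1]^d$, $D=4d$, $x^0=q(0)$ and tolerance $\eta$. Store the result as $x_{t+1}(s,y)$. Also store the lottery over plans given by the weights of the convex combination.

The stored lotteries define a policy $\pi_{t,y}$ whose memory is the pair $(t,y)$. At state $s$ it draws a plan $(a,\nu)$ from the lottery stored at $(t,s,y)$ and plays $a$. On seeing $s'$, it draws $y'\sim\nu_{s'}$ and sets its memory to $(t-1,y')$. Once $t=0$, it plays arbitrarily.

**Theorem 3.4.** *For all $t\ge0$, $s\in\mathcal S$ and $y\in G$, we have $x_t(s,y)\le V^{\pi_{t,y}}(s)$. Moreover, for every $\lambda\in\Lambda$, the point $y=\mathrm{Lookup}_t(s,\lambda)$ satisfies*
$$W(s,\lambda)-\langle\lambda,x_t(s,y)\rangle\le E_t:=\gamma^t+\frac{3\eta(1-\gamma^t)}{1-\gamma}.\tag{8}$$

This replaces Theorem 3.5 of Zhang et al. by a guarantee in which every step is implemented. Backup is greedy over actions. Their impossibility theorem does not apply to it, because the multiplier changes from one state to the next.

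### 3.3 The End-to-End Guarantee

Set $\eta=\varepsilon/(12H)$ and $T=\lceil H\ln(4/\varepsilon)\rceil$, and build $x_1,\dots,x_T$ once. To answer Best-response$(\lambda)$, compute $y_s=\mathrm{Lookup}_T(s,\lambda)$ for every $s$. Return the policy that follows $\pi_{T,y_s}$ when the initial state is $s$, together with $x=\sum_s\mu(s)x_T(s,y_s)$.

**Theorem 3.5 (Main result).** *For every $(s,a)$-rectangular uncertainty set and every $\varepsilon\in(0,1]$, Algorithms 1 and 2 either correctly report that (2) is infeasible or return a finite-memory policy satisfying (6). The computation is deterministic and uses at most*
$$\mathrm{poly}(S,A,m,H,1/\varepsilon)\cdot\Big(\frac{192(m+1)H}{\varepsilon}\Big)^{m/2}$$
*arithmetic operations and oracle calls.*

For rational R-contamination and TV instances, a bound of the same form holds for bit operations. Approximate oracles also suffice. Appendix A.5 justifies both points. Standard arguments then give exact feasibility and a learning guarantee.

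**Corollary 3.6.** *Suppose (2) is feasible.*

1. *Suppose some policy satisfies all constraints with slack $\zeta>0$. Running the algorithm with accuracy $\varepsilon\zeta/2$ and thresholds $\tau+(\varepsilon\zeta/2)\mathbf 1$ gives an exactly feasible policy with value at least $\mathrm{OPT}-\varepsilon$.*
2. *For R-contamination or TV sets with unknown $P^o$, take $O\big((S+\log(SA/\alpha))H^2/\varepsilon^2\big)$ independent samples from each $P^o_{s,a}$. With probability at least $1-\alpha$, these suffice to compute a policy with suboptimality and constraint violations at most $3\varepsilon$.*

Theorem 3.5 raises two questions, which Sections 4 and 5 answer in turn.

- **(Q1)** Can the exponent $m/2$ be reduced, at least for R-contamination sets?
- **(Q2)** Can one efficiently find a near-optimal stationary policy, or a near-optimal mixture of such policies?

## 4 A Matching Lower Bound for R-Contamination Uncertainty Sets

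With a fail state, R-contamination reduces to an ordinary constrained MDP with discount factor $\gamma(1-\beta)$ (Zhang et al., 2024, Section 4). That problem is a linear program of size polynomial in $m$. We show that without the fail state, R-contamination already requires the exponent of Theorem 3.5.

**Definition 4.1.** An input $I$ of Gap-DRC consists of a rational DRC-RL model, a target $b\in[0,1]^d$ and an accuracy $\varepsilon$. The answer must be *yes* if some policy has $V^\pi(\mu)\ge b$. It must be *no* if no policy has $V^\pi(\mu)\ge b-\varepsilon\mathbf 1$.

Theorem 3.5 solves Gap-DRC: set $\tau=(b_1,\dots,b_m)$, and answer yes exactly when the algorithm returns $\hat v\ge b_0-\varepsilon$.

SETH states that for every $c>0$ there is a $q$ such that $q$-SAT on $n$ variables cannot be decided in time $O(2^{(1-c)n})$ (Impagliazzo and Paturi, 2001).

**Theorem 4.2.** *The following hold both for R-contamination sets and for TV sets.*

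1. *Fix any rational $\gamma,\beta\in(0,1)$. Under SETH, there are no constants $c,C>0$ and function $f$ such that Gap-DRC can be solved in time*
$$f(m)\,(|I|/\varepsilon)^C\,\varepsilon^{-(1/2-c)m}.$$
2. *If $m$, $\gamma$ and $\beta$ are part of the input, Gap-DRC is NP-hard, even when $H$ and $1/\varepsilon$ are polynomially bounded in $|I|$.*

The proof is in Appendix B. The agent announces numbers $v_1,\dots,v_k$ that encode a truth assignment. It then sees a random clause and must satisfy it with numbers $u_1,\dots,u_k$. Robust constraints force the conditional mean of $u_j$ to be close to $v_j$, and one further constraint controls second moments. Together they force $u_j=v_j$ with high probability. On a grid of $N$ numbers, changing an answer costs at least $N^{-2}$. Each constraint can therefore store one of about $\varepsilon^{-1/2}$ values.

## 5 On the Intractability of Stationary Policies for DRC-RL

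The answer to (Q2) is also negative, already with one constraint.

**Theorem 5.1.** *Fix any rational $\gamma,\beta\in(0,1)$, and let $\varepsilon_0=\gamma^2\beta(1-\beta)/12$. For R-contamination instances with $m=1$, it is NP-hard to distinguish the following cases:*

1. *Some deterministic stationary policy has $V_0^\pi(\mu)=V_1^\pi(\mu)=1/2$.*
2. *Every randomized stationary policy has $V_0^\pi(\mu)+V_1^\pi(\mu)\le1-\varepsilon_0$.*

The proof is in Appendix C. The inequality in the second case is preserved by averaging value vectors, which gives the next statement.

**Corollary 5.2.** *Restrict the agent to stationary policies, or to the mixed policies of Zhang et al. with their definition of value. With one constraint, Gap-DRC is NP-hard for every $\varepsilon<\varepsilon_0/2$. It is also NP-hard to estimate the Best-response value at $\lambda=(\frac12,\frac12)$ with error below $\varepsilon_0/4$.*

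Mixing stationary policies thus restores strong duality but leaves the dual function hard to compute. Theorem 3.5 avoids this by searching a larger class. With one constraint, it matches the best such mixture up to $\varepsilon$ in polynomial time.

## 6 Related Works

**DRC-RL.** Early algorithms are first-order methods (Russel et al., 2020; Wang et al., 2022). Kitamura et al. (2025) proposed an epigraph method with a global guarantee. That guarantee relied on a subgradient-dominance property which Kitamura et al. (2026) showed to fail. The latter paper also proves NP-hardness over stationary policies for finite rectangular sets, in a statement that does not bound the number of constraints. Theorem 5.1 needs only one constraint and R-contamination.

Ganguly and Ghosh (2025) show that Markov policies can be suboptimal, and they augment the state with a remaining budget. Their benchmark is the best policy that meets the threshold along every trajectory, and they describe the optimum in (2) as computationally difficult. Theorem 3.5 competes with that optimum. Their episodic sample bound is linear in $S$, while the total in Corollary 3.6 is quadratic.

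**Dynamic programming over value sets.** Recursion on sets of achievable values goes back to Abreu et al. (1990). It has been used for multi-objective stochastic games (Chen et al., 2013) and for correlated equilibria, with time exponential in the number of players (Gan and Majumdar, 2025). McMahan (2025) gives bicriteria approximations for non-robust MDPs with a constant number of recursively computable constraints. Li and Zhou (2026) use a belief recursion for static model uncertainty. These works make some bound of the form $\varepsilon^{-O(m)}$ plausible. Our contribution is an algorithm that needs only the robust Bellman minimization, together with the optimal coefficient of $m$.

Small data structures for approximate extreme-point queries are known in computational geometry (Arya et al., 2017). Lookup serves the same purpose, using entries that can be computed from approximate Bellman backups.

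**Constraints on continuation values.** Our reductions exploit the fact that R-contamination penalizes low continuation values. Explicit constraints of this kind appear in planning with participation constraints (H. Zhang et al., 2022) and in subprocess-constrained MDPs (Gan and Mandal, 2026). The latter paper proves constant-gap NP-hardness for stationary policies in its model, a close relative of Theorem 5.1. Splitting variables into blocks is a standard device in SETH reductions (Pătraşcu and Williams, 2010).

## 7 Conclusion

DRC-RL with a fixed number of constraints can be solved to accuracy $\varepsilon$ in polynomial time, for any $(s,a)$-rectangular set with an efficient linear minimization routine. Under SETH, the accuracy exponent $m/2$ has the best possible leading coefficient. Unless P = NP, the policy class must go beyond mixtures of stationary policies.

The polynomial factor in our bound is large, and we have not tested the algorithm empirically. It remains open whether the dependence $H^{m/2}$ is necessary, and whether support-preserving sets such as KL balls admit a smaller exponent.

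## A Proofs for Section 3: General Uncertainty Sets

### A.1 Proof of Lemma 3.1

Start at $x=x^0$ and compute $q=q(y-x)$. If $\langle y-x,q-x\rangle\le\eta$, stop. The property of the routine then gives (5).

Otherwise, replace $x$ by $x'=x+(\eta/D)(q-x)\in Q$ and repeat. In this case
$$\|y-x'\|^2\le\|y-x\|^2-\frac{2\eta^2}{D}+\frac{\eta^2}{D^2}\|q-x\|^2\le\|y-x\|^2-\frac{\eta^2}{D}.$$
Hence there are at most $D\|y-x^0\|^2/\eta^2$ replacements. ∎

### A.2 Proof of Lemma 3.2

Let $\alpha=\eta/(6n)$ and $\eta'=\alpha\eta/3$. Take $p^1$ to be the output of any linear minimization over $Q$. Obtain $p^{k+1}$ from Lemma 3.1 with $C=Q$, $D=2$, $y=p^k-\alpha\ell^k$, $x^0=p^k$ and tolerance $\eta'$. Since $\|\ell^k\|^2\le4n$, this takes at most $1+72n/\eta^2$ linear minimizations.

For every $p\in Q$, inequality (5) gives
$$\|p^{k+1}-p\|^2\le\|y-p\|^2+2\eta'\le\|p^k-p\|^2-2\alpha\langle\ell^k,p^k-p\rangle+4n\alpha^2+2\eta'.$$
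Summing over $k$ and using $\|p^1-p\|^2\le2$,
$$\frac1K\sum_k\langle\ell^k,p^k-p\rangle\le\frac1{\alpha K}+2n\alpha+\frac{\eta'}\alpha\le\eta.\qquad∎$$

### A.3 Proof of Proposition 3.3

Let $\bar x$ be the average of the $x^k$. If $v$ is accepted, then (3) and (4) give
$$V^{\hat\pi}(\mu)\ge\bar x\ge b-\tfrac{3\varepsilon}4\mathbf 1.$$
This proves the constraint bounds and $V_0^{\hat\pi}(\mu)\ge\hat v$.

Now suppose (2) is feasible and $v\le\mathrm{OPT}$. Taking feasible policies whose values approach OPT shows that $\sup_\pi\langle\lambda,V^\pi(\mu)\rangle\ge\langle\lambda,b\rangle$ for every $\lambda\in\Lambda$. Thus $\langle\lambda^k,x^k-b\rangle\ge-\varepsilon/2$ in every round. Lemma 3.2 gives $\min_i(\bar x_i-b_i)\ge-3\varepsilon/4$, so $v$ passes the test.

The algorithm therefore accepts some $v\ge\mathrm{OPT}-\varepsilon/4$, and $\hat v\ge\mathrm{OPT}-\varepsilon$. ∎

### A.4 Proof of Theorem 3.4

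We analyze Lookup and Backup separately, then combine them by induction.

**Lemma A.1.** *Lookup visits only points of $G$. Suppose further that $C\subseteq[-1,1]^d$ satisfies*
$$\langle y-x_t(s,y),\,c-x_t(s,y)\rangle\le\eta\qquad\text{for all }y\in G,\ c\in C.$$
*Then $y=\mathrm{Lookup}_t(s,\lambda)$ satisfies $\langle\lambda,x_t(s,y)\rangle\ge\langle\lambda,c\rangle-2\eta$ for all $c\in C$.*

*Proof.* Let $z^k$ and $y^k$ be the iterates. Put $x^k=x_t(s,y^k)$ and $e^k=z^k-y^k\in[0,\delta)^d$. We have $z^1=\lambda$ and
$$z^{k+1}=\lambda+x^k+e^k\in[-1,2+\delta)^d.$$
Since $1/\delta$ is an integer, every $y^k$ lies in $G$. Also $\|e^k\|^2\le d\delta^2\le\eta$.

Fix $c\in C$ and define
$$r^k=z^k-\lambda-c,\qquad u^k=z^{k+1}-z^k=\lambda-(y^k-x^k).$$
Then $r^{k+1}=r^k+u^k=x^k-c+e^k$. It follows that
$$\begin{aligned}
\|r^{k+1}\|^2-\|r^k\|^2
&=2\langle u^k,x^k-c\rangle+2\langle u^k,e^k\rangle-\|u^k\|^2\\
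&\le2\langle u^k,x^k-c\rangle+\|e^k\|^2\\
&=2\langle\lambda,x^k-c\rangle+2\langle y^k-x^k,c-x^k\rangle+\|e^k\|^2\\
&\le2\langle\lambda,x^k-c\rangle+3\eta.
\end{aligned}$$
Sum over the $J=\lceil d/\eta\rceil$ iterations. Since $\|r^1\|^2=\|c\|^2\le d$,
$$\max_k\langle\lambda,x^k-c\rangle\ge-\frac{3\eta}2-\frac d{2J}\ge-2\eta.\qquad∎$$

**Lemma A.2.** *Suppose (8) holds at level $t$ for all states and multipliers. Then the value $q$ of the plan returned by $\mathrm{Backup}_t(s,\lambda)$ satisfies*
$$\langle\lambda,q\rangle\ge W(s,\lambda)-\gamma E_t-\eta.$$

*Proof.* Fix an action $a$ and any policy $\pi'$. Let $\bar x$ be as in (7) for the plan built for $a$. The average loss of learner $i$ is $\bar x_i$, and taking the convex hull of $\mathcal P_{s,a}$ does not change $\sigma_{s,a}$. Therefore
$$\begin{aligned}
\sum_i\lambda_i\sigma_{s,a}(\bar x_i)
&\overset{\text{(i)}}\ge\frac1K\sum_k\sum_{s'}\big\langle w^k(s'),x_t(s',y^k(s'))\big\rangle-\eta\\
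&\overset{\text{(ii)}}\ge\frac1K\sum_k\sum_{s'}\big\langle w^k(s'),V^{\pi'}(s')\big\rangle-E_t-\eta\\
&=\frac1K\sum_k\sum_i\lambda_i\langle p_i^k,V_i^{\pi'}\rangle-E_t-\eta\\
&\overset{\text{(iii)}}\ge\sum_i\lambda_i\sigma_{s,a}(V_i^{\pi'})-E_t-\eta.
\end{aligned}$$
Here (i) is Lemma 3.2 for each learner, weighted by $\lambda_i$. Step (ii) multiplies (8) by $\|w^k(s')\|_1$ and uses $\sum_{s'}\|w^k(s')\|_1=1$. Step (iii) uses $p_i^k\in\operatorname{conv}\mathcal P_{s,a}$.

Given any policy $\pi$, take $\pi'$ to be its continuation after $(s,a)$. Backup returns the best of the $A$ plans, so for every $a$,
$$\langle\lambda,q\rangle\ge\sum_i\lambda_i\Big[(1-\gamma)g_i(s,a)+\gamma\,\sigma_{s,a}\big(V_i^\pi(s,a,\cdot)\big)\Big]-\gamma E_t-\eta.$$
Average over $a\sim\pi(\cdot|s)$, apply (1), and take the supremum over $\pi$. ∎

**Table entries are achievable.** We show by induction on $t$ that the expected normalized return of $\pi_{t,y}$ from $s$ is at least $x_t(s,y)$ in each coordinate. We prove this even against a nature that sees all past random draws of the policy.

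For $t=0$, it holds because rewards are nonnegative. At level $t+1$, condition on the drawn plan $(a,\nu)$ and on nature's choice $p\in\mathcal P_{s,a}$. By induction, the expected return in coordinate $i$ is at least
$$(1-\gamma)g_i(s,a)+\gamma\langle p,\bar x_i\rangle,$$
which is at least the plan value $q_i$ in (7). The entry $x_{t+1}(s,y)$ is the average of these plan values after some coordinates have been lowered to $-1$. This proves the claim.

**Lookup is nearly optimal.** We have $E_0=1$ and $E_{t+1}=\gamma E_t+3\eta\le1$. At $t=0$, inequality (8) holds because $W\le1$ and $x_0\equiv0$.

Assume (8) at level $t$. Fix $s$ and define
$$C=\{V^\pi(s)-(\gamma E_t+\eta)\mathbf 1:\ \pi\text{ a policy}\}\subseteq[-1,1]^d.$$
Take $u\in\mathbb R^d$ and $c\in C$. Lemma A.2, multiplied by $\|u_+\|_1$, gives
$$\sum_{i:u_i>0}u_i\,q(u)_i\ge\sum_{i:u_i>0}u_ic_i.$$
If $u_i\le0$, then $u_i\,q(u)_i=-u_i\ge u_ic_i$ because $c_i\ge-1$. Hence $\langle u,q(u)\rangle\ge\langle u,c\rangle$.

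The routine in the table update thus satisfies the hypothesis of Lemma 3.1 for $C$. Consequently every entry $x_{t+1}(s,y)$ satisfies (5). Lemma A.1 now gives (8) at level $t+1$, with error $\gamma E_t+\eta+2\eta=E_{t+1}$. ∎

### A.5 Proof of Theorem 3.5

Our choices give $E_T\le\gamma^T+3\eta H\le\varepsilon/2$. By Theorem 3.4, the procedure of Section 3.3 satisfies (4) with error $\varepsilon/2$. Correctness follows from Proposition 3.3.

Since $d/\eta\ge16$,
$$|G|=(3/\delta+1)^d\le\big(3\sqrt{d/\eta}+4\big)^d\le(16d/\eta)^{d/2}=(192dH/\varepsilon)^{d/2}.$$
There are $TS|G|$ table entries to compute. Their cost is bounded as follows.

- Each entry takes $O(d^2/\eta^2)$ backups, since $D=4d$ and $\|y-x^0\|^2\le9d$.
- Each backup takes $O(AdS^2/\eta^4)$ oracle calls, with $O(S)$ arithmetic operations per call, and $O(AS^2/\eta^2)$ lookups.
- Each lookup takes $O(d^2/\eta)$ operations.

Each $\nu_{s'}$ is stored as a list of $K$ grid points. The cost per entry is therefore $\mathrm{poly}(S,A,d,1/\eta)$, and Algorithm 1 adds polynomial work. Since $d/2=m/2+1/2$, the stated bound follows. ∎

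**Bit complexity.** For rational R-contamination and TV sets, the oracle outputs can be chosen with one common denominator of polynomial bit length. The learners' iterates are formed from these outputs by polynomially many steps of a fixed rational size. Normalized multipliers are used only to select grid points and actions.

An entry of $x_{t+1}$ is obtained from entries of $x_t$ by averaging, by (7), and by polynomially many steps of size $\eta/(4d)$. A common denominator for $x_{t+1}$ is therefore one for $x_t$ times an integer of polynomial bit length that does not depend on $t$. All numbers thus have polynomial bit length.

**Approximate oracles.** Suppose the oracle returns $p\in\mathcal P_{s,a}$ with $\langle p,v\rangle\le\sigma_{s,a}(v)+\xi$. In Appendix A.2 the projection tolerance becomes $\eta'+\xi$, so the average regret grows by at most $6S\xi/\eta$.

In (7), replace $\sigma_{s,a}(\bar x_i)$ by $\max(-1,\langle p,\bar x_i\rangle-\xi)$. This underestimates it by at most $\xi$, so table entries remain achievable. The error per level grows by at most $\xi(1+6S/\eta)$. An inverse-polynomial $\xi$ therefore suffices, after adjusting constants.

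### A.6 Proof of Corollary 3.6

**Part 1.** Mix any feasible policy $\pi$ with the strictly feasible policy, giving the latter weight $\varepsilon/2$. By (3), the lottery meets the raised thresholds and has objective value at least $V_0^\pi(\mu)-\varepsilon/2$. The modified problem thus has optimum at least $\mathrm{OPT}-\varepsilon/2$. Apply Theorem 3.5 with accuracy $\varepsilon\zeta/2\le\varepsilon/2$.

**Part 2.** Put $\xi=\varepsilon/H$. Apply Hoeffding's inequality with a union bound over subsets of $\mathcal S$ and pairs $(s,a)$. With probability at least $1-\alpha$, every empirical law $\hat P_{s,a}$ is within TV distance $\xi$ of $P^o_{s,a}$.

On this event, $|\hat\sigma_{s,a}(v)-\sigma_{s,a}(v)|\le\xi$ for all $v\in[0,1]^{\mathcal S}$. For R-contamination this is immediate. For TV, take $p$ in the true ball. The point $\hat P_{s,a}+\frac\beta{\beta+\xi}(p-\hat P_{s,a})$ lies in the empirical ball and is within TV distance $\xi$ of $p$. The reverse direction is symmetric.

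Let $e$ be the supremum, over policies, histories and coordinates, of the absolute difference between true and empirical robust values. By (1), $e\le\gamma(e+\xi)$, so $e\le\varepsilon$.

Run the algorithm on the empirical model with thresholds $(\tau-\varepsilon\mathbf 1)_+$. This problem is feasible and has optimum at least $\mathrm{OPT}-\varepsilon$. The algorithm loses a further $\varepsilon$, and returning to the true model loses one more. ∎

## B Proof for Section 4: The Lower Bound

### B.1 Construction

Take a CNF formula with $n$ variables and $M$ clauses. Add dummy variables if needed, and split the variables into $k$ blocks of size $\lceil n/k\rceil$. Set
$$N=2^{\lceil n/k\rceil},\quad \mathcal A=\{0,\tfrac1N,\dots,\tfrac{N-1}N\},\quad m=k+2,\quad\rho=\gamma(1-\beta),\quad L=3k.$$
Identify $\mathcal A$ with the assignments to each block.

The initial state is $\mathsf{choose}_1$. In the table below, $1\le j\le k$, $v\in\mathcal A$, $1\le\ell\le M$ and $f\in\{0,1\}$.

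| State $s$ | Depth $t(s)$ | Nominal successor under action $u$ |
|---|---|---|
| $\mathsf{choose}_j$ | $2j-2$ | $\mathsf{pay}_{j,u}$ |
| $\mathsf{pay}_{j,v}$ | $2j-1$ | $\mathsf{choose}_{j+1}$ if $j<k$; otherwise $\mathsf{read}_{\ell,1,0}$ with $\ell$ uniform |
| $\mathsf{read}_{\ell,j,f}$ | $2k+j-1$ | $\mathsf{read}_{\ell,j+1,f'}$ if $j<k$; otherwise $\bot$ |
| $\bot$ | $L$ | $\bot$ |

Here $f'=1$ if $f=1$ or if assigning $u$ to block $j$ satisfies clause $\ell$. Otherwise $f'=0$.

Let $e_0,\dots,e_{k+2}$ be the unit vectors of $\mathbb R^d$, and define
$$\phi_j(u)=u\,e_j+(1-u)\,e_{k+1}+(1-u^2)\,e_{k+2}\ge0.$$
The *payment* $w(s,u)$ is defined as follows.

- At $\mathsf{pay}_{j,v}$, it is $-\phi_j(v)$.
- At $\mathsf{read}_{\ell,j,f}$, it is $\phi_j(u)$, plus a bonus $e_0$ if $j=k$ and $f'=1$.
- At all other states, it is zero.

Set $\tilde g(s,u)=\rho^{L-t(s)}w(s,u)\in[-1,1]^d$, and take the rewards to be $g=(\mathbf 1+\tilde g)/2$. Let $\tilde V^\pi$ be the unnormalized robust value for $\tilde g$, so that
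$$V^\pi=\tfrac12\mathbf 1+\tfrac{1-\gamma}2\tilde V^\pi.\tag{9}$$
Finally, set
$$\theta=\frac{\beta}{4(k+2)MN^2},\qquad b=\tfrac12\mathbf 1+\tfrac{1-\gamma}2\rho^Le_0,\qquad\varepsilon=\tfrac{1-\gamma}2\rho^L\theta.$$

The R-contamination set is contained in the TV set, so TV values are at most R-contamination values. It therefore suffices to prove completeness for TV and soundness for R-contamination.

### B.2 Completeness

**Lemma B.1.** *If the formula is satisfiable, some policy has $\tilde V^\pi(\mu)\ge\rho^Le_0$ under TV uncertainty.*

*Proof.* The policy keeps a register $z\in\mathcal A^k$, initialized to a satisfying assignment. Whenever it enters $\mathsf{pay}_{j,v}$, by any transition, it sets $z_j=v$. It plays $z_j$ at $\mathsf{choose}_j$ and at every $\mathsf{read}_{\ell,j,f}$. We use the fact that every law in the TV set gives mass at least $1-\beta$ to the nominal successors.

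*The objective.* We have $\tilde g_0\ge0$. With probability at least $(1-\beta)^{L-1}$, the first $L-1$ transitions lead to nominal successors. The register is then unchanged, and the reward $\rho$ is collected at time $L-1$. Hence
$$\tilde V_0^\pi(\mu)\ge\gamma^{L-1}(1-\beta)^{L-1}\rho=\rho^L.$$

*The constraints.* Fix $i\ge1$. For a history $h$ ending in $s$ with current register $z$, define
$$\Phi(h)=\rho^{L-t(s)}\cdot\begin{cases}\sum_{j'<j}\phi_{j'}(z_{j'})_i&\text{if }s=\mathsf{choose}_j\text{ or }\mathsf{pay}_{j,v},\\ \sum_{j'\ge j}\phi_{j'}(z_{j'})_i&\text{if }s=\mathsf{read}_{\ell,j,f},\\0&\text{if }s=\bot.\end{cases}$$
This function is bounded and nonnegative. For the action $a$ played at $h$, inspection of the transitions gives
$$\Phi(h)=\tilde g_i(s,a)+\rho\,\Phi(h,a,s')\qquad\text{for every nominal successor }s'.$$
In particular, $\Phi(h,a,\cdot)$ is constant on the nominal successors. Since it is nonnegative elsewhere, every $p$ in the TV set satisfies
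$$\Phi(h)\le\tilde g_i(s,a)+\gamma\langle p,\Phi(h,a,\cdot)\rangle.$$
Iterating this inequality gives $\tilde V_i^\pi(\mu)\ge\Phi(\mathsf{choose}_1)=0$. ∎

### B.3 Soundness

**Lemma B.2.** *Suppose $\tilde V^\pi(\mu)\ge\rho^L(e_0-\theta\mathbf 1)$ under R-contamination. When $\pi$ is run in the nominal model, its actions at the states $\mathsf{choose}_j$ form a satisfying assignment with probability at least $1/2$.*

*Proof.* All probabilities and expectations refer to $\pi$ in the nominal model. Define
$$\psi_i(h,a)=\min_{s'}\tilde V_i^\pi(h,a,s').$$
Nature can keep the process at $\bot$ forever, so $\psi_i(h,a)\le\tilde V_i^\pi(h,a,\bot)\le0$.

For R-contamination, $\sigma_{s,a}(v)=(1-\beta)\langle P^o_{s,a},v\rangle+\beta\min_{s'}v(s')$. Unrolling the unnormalized form of (1) gives
$$\tilde V_i^\pi(h)=\mathbb E\Big[\sum_{t\ge0}\rho^t\big(\tilde g_i(s_t,a_t)+\gamma\beta\,\psi_i(h_t,a_t)\big)\,\Big|\,h\Big].\tag{10}$$
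In particular, if $h$ ends in $s$, then $\tilde V_i^\pi(h)$ is at most $\rho^{L-t(s)}$ times the expected remaining payment in coordinate $i$.

Let $v_j$ be the action at $\mathsf{choose}_j$, and let $u_j$ be the action at the $j$-th read state. Let $h^{(j)}$ be the history on arrival at $\mathsf{pay}_{j,v_j}$, and define
$$D_j=\mathbb E[u_j-v_j\mid h^{(j)}].$$
The remaining payment in coordinate $j$ from $h^{(j)}$ is $u_j-v_j$, so $\tilde V_j^\pi(h^{(j)})\le\rho^{L-2j+1}D_j$. Together with $\psi_j\le0$, this gives
$$\psi_j(h_{2j-2},a_{2j-2})\le-\rho^{L-2j+1}(D_j)_-.$$

Apply (10) at the initial state. In coordinate $j\in\{1,\dots,k\}$, keep this one term involving $\psi$. Drop all other such terms, which are nonpositive. Dividing by $\rho^L$ and using $\gamma\ge\rho$, the hypothesis gives
$$\mathbb ED_j-\beta\,\mathbb E(D_j)_-\ge-\theta\qquad(1\le j\le k).\tag{11}$$
Coordinates $k+1$, $k+2$ and $0$ give, respectively,
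$$-\sum_j\mathbb ED_j\ge-\theta,\qquad\sum_j\mathbb E[u_j^2-v_j^2]\le\theta,\qquad\Pr(\text{bonus})\ge1-\theta.\tag{12}$$

Adding the $k$ inequalities (11) to the first inequality in (12),
$$\sum_j\mathbb E(D_j)_-\le(k+1)\theta/\beta.$$
The number $v_j\in[0,1]$ is determined by $h^{(j)}$. Therefore
$$\sum_j\mathbb E(u_j-v_j)^2=\sum_j\mathbb E[u_j^2-v_j^2]-2\sum_j\mathbb E[v_jD_j]\le\theta+2\sum_j\mathbb E(D_j)_-\le\frac{(2k+3)\theta}\beta.$$
Distinct actions differ by at least $1/N$, so $\Pr(u\ne v)\le(2k+3)N^2\theta/\beta$.

If $u=v$ and the bonus is paid, then $v$ satisfies the drawn clause $\ell$. Hence
$$\Pr(v\text{ violates clause }\ell)\le\frac{(2k+3)N^2\theta}\beta+\theta\le\frac{(2k+4)N^2\theta}\beta=\frac1{2M}.$$
The clause is uniform and independent of $v$. Thus $v$ violates some clause with probability at most $1/2$. ∎

### B.4 Proof of Theorem 4.2

By (9) and Lemmas B.1 and B.2, satisfiable formulas give yes-instances and unsatisfiable formulas give no-instances.

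**Part 1.** Suppose such an algorithm exists. We may assume $c<1/2$ and $C\ge1$. Fix an integer $k\ge(6C+2)/c$.

With constants depending on $k$, $\gamma$ and $\beta$, the instance has $|I|=O((NM)^4)$ and $1/\varepsilon=O(MN^2)$. Constructing and solving it takes time at most
$$M^{O(1)}\cdot O\big(N^{6C+(1-2c)(k+2)}\big)\le M^{O(1)}\cdot O\big(N^{(1-c)k}\big)\le M^{O(1)}\cdot O\big(2^{(1-c)n}\big),$$
where the last step uses $N^k\le2^{n+k}$. For every fixed $q$, a $q$-CNF has $O(n^q)$ distinct clauses. We could thus solve $q$-SAT in time $O(2^{(1-c/2)n})$ for every $q$, contradicting SETH.

**Part 2.** For $n\ge2$, take $k=n$ and $\beta=1-\gamma=1/n$. Then $N=2$, $H=n$ and $\rho^L=(1-1/n)^{6n}\ge4^{-6}$. Hence $1/\varepsilon=O(n^3M)$, and the reduction runs in polynomial time. ∎

**Remark.** The obstruction also applies to algorithms that return a policy without its value. By Lemma B.2, one nominal rollout of a good policy yields a satisfying assignment with probability at least $1/2$. Under randomized SETH, Part 1 therefore also bounds the combined time needed to compute the policy and run it for $2k$ steps.

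## C Proof for Section 5: Stationary Policies

We prove Theorem 5.1 by reduction from 3-SAT. As before, let $\rho=\gamma(1-\beta)$, specify centered rewards $\tilde g\in[-1,1]^2$, and set $g=(\mathbf 1+\tilde g)/2$.

The action set is $\{1,2,3\}$. There is one state for each literal, clause and variable, as well as the initial state $\bot$.

| State | Centered reward $(\tilde g_0,\tilde g_1)$ | Nominal successor |
|---|---|---|
| $\bot$ | $(0,0)$ | $\bot$ |
| literal $\ell$ | $(1,0)$ for action 1; $(0,1)$ otherwise | $\bot$ |
| clause $c=\ell_1\vee\ell_2\vee\ell_3$ | $(-\rho,0)$ | $\ell_j$ under action $j$ |
| variable $[x]$ | $(0,-\rho/2)$ | literal $x$ or $\bar x$, uniformly |

Fix a stationary policy $\pi$. Let $U_i$ be its unnormalized value for $\tilde g_i$ in the nominal model with discount factor $\rho$. The robust value $\tilde V_i^\pi$ is the unique fixed point of the $\gamma$-contraction
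$$v\mapsto\tilde g_i^\pi+\rho P^o_\pi v+\gamma\beta\big(\min_s v(s)\big)\mathbf 1,$$
where $\tilde g_i^\pi$ and $P^o_\pi$ are the reward and nominal kernel averaged under $\pi$. Substitution shows that this fixed point is $U_i+\frac{\gamma\beta}{1-\gamma}\big(\min_sU_i(s)\big)\mathbf 1$. Since $U_i(\bot)=0$, equation (9) gives
$$V_i^\pi(\mu)=\frac12+\frac{\gamma\beta}2\min_sU_i(s),\qquad\text{with }\min_sU_i(s)\le0.\tag{13}$$

Let $p_\ell=\pi(1|\ell)$. The only values of $U_0$ and $U_1$ that can be negative are
$$U_0(c)=\rho\Big(\sum_j\pi(j|c)\,p_{\ell_j}-1\Big),\qquad U_1([x])=\frac\rho2\,(1-p_x-p_{\bar x}).$$

**Satisfiable formulas.** Fix a satisfying assignment. Play action 1 at true literals and action 2 at false ones, and select a true literal at each clause. Both displayed quantities vanish. By (13), $V_0^\pi(\mu)=V_1^\pi(\mu)=1/2$.

**Unsatisfiable formulas.** Take any stationary policy. If some variable has both $p_x>2/3$ and $p_{\bar x}>2/3$, then $U_1([x])<-\rho/6$.

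Otherwise, the literals with $p_\ell>2/3$ extend to a truth assignment. This assignment falsifies some clause $c$. All literals of $c$ have $p_\ell\le2/3$, so $U_0(c)\le-\rho/3$.

In both cases, (13) gives
$$V_0^\pi(\mu)+V_1^\pi(\mu)\le1-\frac{\gamma\beta\rho}{12}=1-\varepsilon_0.\qquad∎$$
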